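# Limits of Steady-State Prediction for Reset Control Systems using an Impulsive Description

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain methods for reset control predict the steady-state response, and so presuppose that there is only one. This work shows that, for multi-sine references, this fails in every loop of a broad class. It treats SISO zero-crossing loops with a stable, observable base-linear system and a controllable reset element. Let the element have stable flow dynamics or be a Clegg integrator, and let its reset matrix (or its square, if no time regularization is used) differ from the identity. Then some periodic multi-sine has two exponentially stable periodic responses that differ by an entire reset-induced impulse response. This gives an explicit lower bound on the worst-case relative error, in peak norm, of every prediction method. The bound is 1/3 for every such Clegg integrator loop.

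Further effects occur if the linear part has relative degree at least two. An arbitrarily weak second tone destabilizes any non-degenerate two-reset response. One-state elements also have arbitrarily many stable subharmonics, and chaotic responses, if the high-frequency gain is positive and the regularization time is small. Finally, uniqueness is recovered in distribution for quadratically stable, time-regularized loops with arbitrarily weak white noise entering controllably.

## 1. Introduction

Precision motion systems demand combinations of bandwidth and disturbance rejection that linear controllers cannot deliver. Reset control is an attractive alternative because it can be tuned by loop-shaping. The Clegg Integrator (CI) [4], the First Order Reset Element (FORE) [11] and the Constant in gain, Lead in phase (CgLp) element [17] reset a state when their input crosses zero. This reduces the phase lag of their describing function [8].

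Loop-shaping requires a prediction of the closed-loop steady state, and increasingly accurate methods have been proposed [16, 5, 19]. Buitenhuis, Saikumar and HosseinNia [3], building on [14], write a Reset Control System (RCS) as its Base-Linear System (BLS) plus a train of impulse responses. They obtain an analytical prediction for one sinusoid. They extend it to multi-sines by assuming that the dominant tone alone determines the resets. Their simulations show two ways in which a second tone spoils this prediction: it adds a reset, or it moves one. This leaves open whether a better method could remove such errors, at least for well-tuned loops.

This work shows that no method can do so for all multi-sines. The main tool is the impulsive description read backwards: the signal that triggers the resets is designed first, and the reference is recovered from it. Under the assumptions collected in Table 1, the results are as follows.

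- An added reset can sustain itself. This gives two stable steady states for every tuning, and an explicit limit on prediction accuracy (Theorem 1).
- A moved reset can be amplified without bound. This gives instability with only two tones (Theorem 2), and arbitrary one-dimensional dynamics with more tones (Theorem 3).
- With noise, a quadratically stable, time-regularized loop has a unique steady state in distribution (Theorem 4).

Section 2 gives preliminaries and Section 3 discusses existing steady-state results. Section 4 inverts the impulsive description. Sections 5 and 6 treat added and moved resets, Section 7 treats noise, and Section 8 concludes.

## 2. Preliminaries on Reset Control

### 2.1 Reset control

The SISO loop of [3] is used. It has error $e=r-y$, trigger $q=Ke$ and output $y=Gz$. Here $K$ is proper, $G$ is strictly proper, and both are rational and non-zero. The reset element is

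$$\dot x_R=A_Rx_R+B_Rq,\qquad x_R^+=A_\rho x_R,\qquad z=C_Rx_R+D_Rq .$$

One reset occurs at each instant at which $q=0$ and at least $\tau\ge0$ has elapsed since the previous reset. The case $\tau>0$ is called time regularization. The closed loop is

$$\dot x=Ax+Br,\qquad q=Cx+Dr,\qquad x^+=Jx, \tag{1}$$

where $E^T$ selects the element's states, $x_R=E^Tx$, and $J=I+E(A_\rho-I)E^T$. Let $B_z$ be the column through which $z$ enters $G$. The loop structure gives

$$CE=0,\qquad E^TA=A_RE^T+B_RC,\qquad AE=EA_R+B_zC_R. \tag{2}$$

Thus $CJ=C$, and $q$ is continuous across resets. If $KG$ has relative degree at least two, then $CAE=0$ and $\dot q$ is continuous as well.

The BLS is (1) without resets. Its sensitivity and complementary sensitivity are $S_L$ and $T_L$. The transfer function from reset impulses to the trigger, introduced in [3], is

$$Q_\delta(s)=KS_LG\,C_R(sI-A_R)^{-1}(A_\rho-I)=-C(sI-A)^{-1}E(A_\rho-I).$$

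**Assumption 1 (Standing).** $A$ is Hurwitz, $(C,A)$ is observable and $(A_R,B_R)$ is controllable.

A *multi-sine* is a periodic finite sum of sinusoids. A *periodic response* is a periodic solution of (1). A signal is *antiperiodic* if $f(t+T)=-f(t)$, where $2T$ is the period under consideration. The norm $\|\cdot\|$ is the supremum over time.

### 2.2 Reset elements

A *one-state element* has $A_R=-\omega_r\le0$, $B_R>0$, $C_R=1$ and $A_\rho=\gamma\in(-1,1)$. The generalized FORE (GFORE) has $B_R=\omega_r>0$ and $D_R=0$. The CI has $\omega_r=\gamma=D_R=0$ and $B_R=1$. A CgLp is treated as a GFORE whose lead filter is included in $G$.

### 2.3 Stability

The $H_\beta$ condition [1] certifies quadratic stability: there is $P>0$ such that

$$A^TP+PA<0,\qquad x^TJ^TPJx\le x^TPx\quad\text{whenever }Cx=0. \tag{3}$$

**Definition 1 (Regular solution).** A time is *free* if $q\neq0$ there and more than $\tau$ has elapsed since the last reset. A solution between two free times is *regular* if:

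- it has finitely many resets;
- at each reset, the one-sided derivatives of $q$ are non-zero and of equal sign;
- for $\tau>0$, $q$ does not vanish exactly $\tau$ after a reset.

A regular periodic response is *exponentially stable* if the Jacobian of its period map, taken at a free time, has spectral radius below one. It is *unstable* if this radius exceeds one.

## 3. Existing steady-state results

Frequency responses of nonlinear systems rest on uniform convergence [15]. This property implies that a periodic input has only one periodic response, and that this response is not unstable.

Lemma 2 of [5] asserts uniform exponential convergence under the $H_\beta$ condition for all Bohl inputs, which include multi-sines. It requires a zero initial state of the element and infinitely many resets. This result underlies [3, 19], and the same approach is continued in [12, 13]. Theorem 1 shows that the assertion fails for multi-sines. It also shows that no stronger condition can repair it for any loop in the class considered. No claim of non-uniqueness is made here for a single sinusoid.

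For Lur'e systems with static nonlinearities, particular finite-gain stable loops with several periodic responses or subharmonics are known [7, 10]. The results below concern every loop in a class.

Several techniques are borrowed. Saltation matrices and the importance of grazing are standard [2]. Long relaxation times are used to obtain nearly one-dimensional maps in [18]. Harris-type arguments are applied to periodic diffusions without resets in [6].

**Table 1.** Assumptions used in addition to Assumption 1.

| Result | Element | Relative degree of $KG$ | Other |
|---|---|---|---|
| Theorem 1 | $A_R$ Hurwitz, or CI | $\ge1$ | $A_\rho\ne I$; $A_\rho^2\neq I$ if $\tau=0$ |
| Theorem 2(a) | $I+e^{A_Rt}A_\rho$ invertible | $\ge2$ | $A_\rho\neq I$ |
| Theorem 2(b) | any | $\ge2$ | regular two-reset response, (9) |
| Theorem 3 | one-state | $\ge2$ | sign condition (10) |
| Theorem 4 | any | $\ge1$ | (3), $\tau>0$, controllable noise |

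## 4. Inverse Impulse Modelling

For a periodic reference, let $x_L$ be the periodic BLS response. Put $p=Cx_L+Dr$, $w=E^Tx_L$ and $\xi=x-x_L$. Then

$$\dot w=A_Rw+B_Rp, \tag{4}$$

and the impulsive description of [3] takes the state-space form

$$\dot\xi=A\xi,\qquad q=p+C\xi,\qquad x_R=w+E^T\xi,\qquad \xi^+=\xi+E(A_\rho-I)x_R. \tag{5}$$

System (5) is defined for any pair $(p,w)$ satisfying (4), whether or not it comes from a reference. For an antiperiodic pair, the *half-period map* sends $\xi(t_0)$ to $-\xi(t_0+T)$. Its square is the period map.

**Lemma 1 (Sensitivity to reset times).** Let $(p,w)$ be $C^1$. Near a regular solution, the transition map of (5) is $C^1$. The map, its Jacobian and the trigger depend continuously on $(p,w)\in C^1$. The Jacobian is the product of the flow matrices and one factor

$$J-\frac{Vx_R(t_r^-)\,C}{\dot q(t_r^-)},\qquad V=E(A_\rho-I)A_R-AE(A_\rho-I), \tag{6}$$

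for each reset $t_r$. Moreover, $C(sI-A)^{-1}V=Q_\delta(s)(sI-A_R)$.

*Proof.* The implicit function theorem applies to each reset time in turn, and gives $\delta t_r=-C\,\delta\xi/\dot q(t_r^-)$. Regularity prevents new resets from appearing. A delay $\delta t_r$ changes the subsequent state by $\delta t_r$ times

$$JA\xi+(J-I)E\dot w-A\xi^+=E(A_\rho-I)(A_Rx_R+B_Rq)-AE(A_\rho-I)x_R .$$

This equals $Vx_R$, because $q=0$. For the last identity, put $Z=E(A_\rho-I)$. Then $V=(sI-A)Z-Z(sI-A_R)$ and $CZ=0$. ∎

Call $T$ *admissible* if no $jk\pi/T$, with $k$ a non-zero integer, is a zero of $KS_L$ or an eigenvalue of $A_R$. Only countably many $T$ are excluded.

**Lemma 2 (Inversion).**

(i) Let $q$ be $2T$-periodic and piecewise $C^1$. Let $x_R$ be a $2T$-periodic state of the element, driven by $q$ and reset at finitely many prescribed instants per period. Let $\xi$ be the periodic solution of $\dot\xi=A\xi$ with jumps $E(A_\rho-I)x_R(t_r^-)$. Then

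$$p=q-C\xi,\qquad w=x_R-E^T\xi$$

satisfy (4), and (5) holds with resets at the prescribed instants. If $q$ is $C^1$ and $KG$ has relative degree at least two, then $(p,w)$ is $C^1$.

(ii) Let $T$ be admissible. Every $2T$-periodic, zero-mean $C^1$ pair satisfying (4) is a $C^1$ limit of pairs generated by $2T$-periodic multi-sines.

Both constructions preserve antiperiodicity.

*Proof.* (i) The solution $\xi$ exists and is unique because $A$ is Hurwitz. The jumps of $x_R$ and $E^T\xi$ cancel, and (4) follows from (2). If $CAE=0$, then $C\xi$ is $C^1$.

(ii) The Fejér sums of $(p,w)$ converge in $C^1$ and satisfy (4). Divide the $k$-th Fourier coefficient of the sum for $p$ by $KS_L(jk\pi/T)$. This defines a multi-sine with the required BLS trigger. It also gives the required $w$, since (4) determines each non-constant harmonic of $w$. ∎

**Lemma 3 (Visible tails).** Let $(\tilde C,A)$ be observable and $c\neq0$. For some $m>0$, the open set $\{t>0:|\tilde Ce^{At}c|>m|e^{At}c|\}$ is unbounded.

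*Proof.* Observability gives $\max_{0\le s\le1}|\tilde Ce^{As}x|\ge m_1|x|$ for all $x$, with $m_1>0$. Also $|e^{As}x|\le m_2|x|$ for $0\le s\le1$. Apply both to $x=e^{At}c$ and take $m<m_1/m_2$. ∎

## 5. Effects of additional resets

A brief dip of $q$ through zero causes one reset if $\tau>0$, and two consecutive resets if $\tau=0$. As observed in [3], the latter act as a single reset with matrix $A_\rho^2$. Let $(\hat A_\rho,\hat J)$ equal $(A_\rho,J)$ if $\tau>0$, and $(A_\rho^2,J^2)$ if $\tau=0$. A dip at element state $a$ then adds $h(t)a$ to the trigger, where

$$h(t)=Ce^{At}E(\hat A_\rho-I),\qquad t\ge0 .$$

By observability, $h\equiv0$ only if $\hat A_\rho=I$.

The element states that a positive trigger below one can build up are

$$\mathcal A=\bigcup_{\ell>0}\mathcal A_\ell,\qquad \mathcal A_\ell=\Big\{\int_0^\ell e^{A_R(\ell-s)}B_Ru(s)\,ds:\ u\in C^1[0,\ell],\ 0<u<1\Big\}.$$

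Each $\mathcal A_\ell$ is convex, invariant under multiplication by $(0,1]$, and open by controllability. For $\ell<\ell'$, prefixing a small input shows that $\mathcal A_\ell\subset\overline{\mathcal A_{\ell'}}$. Openness and convexity then give $\mathcal A_\ell\subset\mathcal A_{\ell'}$. For a GFORE $\mathcal A=(0,1)$, and for the CI $\mathcal A=(0,\infty)$.

### 5.1 Coexisting steady states

**Theorem 1 (Two stable responses).** Let $A_R$ be Hurwitz, or let the element be the CI. Let $a\in\mathcal A$ satisfy $ha\not\equiv0$ and $\inf_t h(t)a>-1$. Such an $a$ exists whenever $\hat A_\rho\ne I$.

For every $\delta>0$ there is a $2T$-periodic multi-sine with two regular, exponentially stable, $2T$-periodic responses. Their triggers satisfy

$$\big|\|q_1\|-1\big|<\delta,\qquad \big|\|q_2\|-1-\sup_t h(t)a\big|<\delta,\qquad \|q_2-q_1\|>\|ha\|-\delta .$$

The same holds for all $2T$-periodic references in a $C^1$ neighbourhood of this multi-sine.

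*Proof.* Existence of $a$ follows because $\mathcal A$ is open and can be scaled down. The construction uses the tail of one impulse response to decide whether the next dip reaches zero.

*Step 1: a nominal solution.* Fix $\lambda\in(0,1)$ with $\lambda\|ha\|<\delta/2$. With indices modulo 2, put $\lambda_0=1$, $\lambda_1=\lambda$, $v_0=1$ and $v_1=v\in[\frac12,\frac32]$. For $\tau<t_s<T-\tau$, define a discontinuous trigger by

$$(-1)^kq_0(kT+t)=\begin{cases}u_k(t),&0<t<t_s,\\ v_k,&t_s<t<T,\end{cases}$$

and prescribe resets at the multiples of $T$. The inputs $u_k$ are to give $x_R(kT+t_s)=(-1)^k\lambda_ka$. This requires

$$\int_0^{t_s}e^{A_R(t_s-s)}B_Ru_{k+1}(s)\,ds=\lambda_{k+1}a+e^{A_Rt_s}A_\rho\bar x_k, \tag{7}$$

where $\bar x_k=e^{A_R(T-t_s)}\lambda_ka+v_k\int_0^{T-t_s}e^{A_Rs}B_R\,ds$. The last term of (7) is zero for the CI. For Hurwitz $A_R$ it tends to zero as $t_s\to\infty$, uniformly in $T$ and $v$.

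Take two closed simplices in some $\mathcal A_\ell$, with $a$ and $\lambda a$ in their respective interiors. Fix $t_s>\max(\ell,\tau)$ so large that the right-hand sides of (7) lie in them. Require also that $(Ce^{At_s}J,A)$ is observable. This excludes only isolated $t_s$, because the observability determinant is analytic in $t_s$ and non-zero at $t_s=0$.

Choose an input on $[0,t_s]$ for each vertex, and solve (7) by barycentric combination. The resulting $u_k$ are continuous in $v$. They satisfy $u_{\min}\le u_k<1$, with $u_{\min}>0$ independent of $T$ and $v$. In Steps 1 and 2, asymptotic notation refers to $T\to\infty$.

Lemma 2(i) gives $\xi_0$, $p_0$ and $w_0$. The integral of $\xi_0$ over a period is $-A^{-1}$ times the sum of its jumps. Hence

$$\int_0^{2T}p_0=(1-v)T+O(1)\ \ \text{(Hurwitz case)},\qquad \int_0^{2T}w_0=(1-v)\frac{T^2}{2}+O(T)\ \ \text{(CI)}.$$

By continuity, the relevant integral vanishes for some $v=1+O(1/T)$. By (4), both $p_0$ and $w_0$ then have zero mean.

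*Step 2: two self-consistent reset patterns.* Prescribe an additional reset, with matrix $\hat J$, at $kT+t_s$ whenever $\sigma_k=1$. Here $(\sigma_k)$ is a binary sequence. Let $\eta_k$ be $(-1)^k(\xi-\xi_0)$ just before that instant. Then

$$\eta_{k+1}=-\Psi\big(\hat J^{\sigma_k}\eta_k+\sigma_k\lambda_kc\big),\qquad \Psi=e^{At_s}Je^{A(T-t_s)},\quad c=E(\hat A_\rho-I)a\ne0 .$$

Put $\kappa=-C\Psi c$. By Lemma 3, $T$ can tend to infinity through admissible values for which $\kappa\ne0$ and $|\Psi c|=O(|\kappa|)$. Since $\Psi\to0$, the recursion has a unique bounded solution. It satisfies $\eta_k=O(|\kappa|)$, and therefore

$$C\eta_{k+1}=\big(\sigma_k\lambda_k+o(1)\big)\kappa .$$

Put $\theta=\lambda\kappa/2$ and impose the rule

$$\sigma_k=1\ \text{ if } C\eta_k<\theta,\qquad \sigma_k=0\ \text{ if } C\eta_k>\theta. \tag{8}$$

For large $T$, this reads $\sigma_{k+1}=\sigma_k$ if $\kappa<0$, and $\sigma_{k+1}=1-\sigma_k$ if $\kappa>0$. In either case two 2-periodic sequences satisfy (8). One has $\sigma_0=0$ and the other has $\sigma_0=1$.

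The two corresponding triggers satisfy, uniformly in $t$,

$$(-1)^kq(kT+t)=\begin{cases}u_k(t)+o(1),&0<t<t_s,\\ 1+\sigma_k\lambda_kh(t-t_s)a+o(1),&t_s<t<T.\end{cases}$$

Both expressions are positive and bounded away from zero. Fix $T$ so large that the three claimed inequalities hold, that $|\theta|<\min(u_{\min},\frac12)$, and that $\Psi$ and $\Psi\hat J$ are strict contractions.

*Step 3: realization by zero crossings.* Modify $p_0$ in windows of half-width $\varepsilon$ around $kT$ and $kT+t_s$ to obtain a periodic $C^1$ function $p_\varepsilon$. In time rescaled by $1/\varepsilon$, let $p_\varepsilon$ converge in $C^1$ to a fixed profile in each window:

- At $kT$, the profile joins the one-sided limits of $p_0$ monotonically.
- At $kT+t_s$, the profile is a dip. The signal $(-1)^k(p_\varepsilon+C\xi_0)$ falls from $u_k(t_s)$ to $-\theta$ and then rises to $v_k$.

The profile derivatives vanish only at the window ends and at the bottoms of the dips. Subtract the $O(\varepsilon)$ mean from $p_\varepsilon$, and let $w_\varepsilon$ be the zero-mean periodic solution of (4). Then $w_\varepsilon\to w_0$ uniformly.

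Now apply the true reset law. Start at a time in $(\tau,t_s)$, in a small fixed ball around either solution of Step 2. The signal $C\xi$ is continuous with bounded derivative. In each rescaled window, $q$ therefore converges, with its one-sided derivatives, to the profile plus a constant.

It follows that there is exactly one zero near $kT$. In a dip, the minimum of $(-1)^kq$ tends to $C\eta_k-\theta$. So there are two zeros or none, in agreement with (8). If $\tau>0$, the second zero is suppressed. There are no zeros outside the windows.

These solutions are regular, and their slopes at resets have order $1/\varepsilon$. All factors (6) thus tend to $J$. On each ball, the period map converges in $C^1$ to the affine map of Step 2. Its linear part is similar to $\Psi\hat J^{\sigma_1}\Psi\hat J^{\sigma_0}$, which is a contraction. For small $\varepsilon$, both fixed points persist and are exponentially stable. The profiles create no higher peaks, so the three inequalities persist too.

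*Step 4: a multi-sine.* Fix such an $\varepsilon$. By Lemma 1, the conclusions hold on a $C^1$ neighbourhood of $(p_\varepsilon,w_\varepsilon)$. By Lemma 2(ii), this neighbourhood contains the pair of a multi-sine. Finally, $(p,w)$ depends continuously on $r\in C^1$. ∎

**Corollary 1 (Uniqueness only without reset).** Let $A_R$ be Hurwitz, or let the element be the CI. If $\tau=0$, suppose that $-1$ is not an eigenvalue of $A_\rho$. Then every multi-sine has at most one periodic response if and only if $A_\rho=I$.

*Proof.* For $A_\rho=I$ the loop is linear and stable. Otherwise $\hat A_\rho\neq I$, and Theorem 1 applies. ∎

**Remark 1.** The zero initial element state required in [5] does not restore uniqueness. Take $A_\rho=0$ and $\tau=0$. At the end of the window around $t=0$, both responses have $x_R=O(\varepsilon)$. Their basins contain balls of radius independent of $\varepsilon$. Both basins therefore contain states with $x_R=0$.

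### 5.2 A limit on every prediction method

A *prediction method* is any rule that assigns a signal $\hat q_r$ to each multi-sine $r$. It may use the exact model and unlimited computation. The best attainable worst-case relative error is

$$\mathcal E=\inf_{\hat q}\ \sup_{r,\,q}\ \frac{\|\hat q_r-q\|}{\|q\|},$$

where $q$ ranges over the triggers of the exponentially stable periodic responses to $r$. For $K=1$, the trigger is the tracking error.

**Corollary 2 (Prediction limit).** Let $A_R$ be Hurwitz, or let the element be the CI. Put $d=\min\{1,\sup_{a\in\mathcal A}\|ha\|\}$. Then

$$\mathcal E\ge\frac{d}{2+d}.$$

Let $t_L$ be the impulse response of $T_L$.

(a) For the CI, $\mathcal E\ge1/3$. The ratio of the peaks of two coexisting stable responses can be made arbitrarily close to $1+\sup t_L/\sup(-t_L)$. It can be made arbitrarily large if $t_L\ge0$.

(b) For a GFORE with $\tau>0$, $d=\min\{1,(1-\gamma)\|t_L\|/\omega_r\}$ and

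$$\frac d3\le\mathcal E\le c_\tau d,\qquad c_\tau=\frac1{\|t_L\|}\sum_{k\ge0}\ \sup_{[k\tau,(k+1)\tau)}|t_L| .$$

*Proof.* A method with worst-case error $\mathcal E'$ gives $\|q_2-q_1\|\le\mathcal E'(\|q_1\|+\|q_2\|)$. Apply Theorem 1, with $\|ha\|<1$ approaching $d$ and with $\delta\to0$.

For (a), $h=t_L$ and $\mathcal A=(0,\infty)$. Let $a$ increase to $1/\sup(-t_L)$.

For (b), $h=(1-\gamma)t_L/\omega_r$. A periodic response has $|x_R|\le\|q\|$ and $q-p=\sum_{t_r\le t}h(t-t_r)x_R(t_r^-)$. Resets are at least $\tau$ apart, so the prediction $\hat q_r=p$ has error at most $c_\tau\|h\|$. The prediction $\hat q_r=0$ has error one, and $c_\tau\ge1$. ∎

The constant $c_\tau$ depends only on the BLS and $\tau$. In the worst case, no method improves on the better of these two trivial predictions by more than the factor $3c_\tau$.

**Example 1 (Precision stage).** Take the stage of [3] with its CgLp–PID design $\mathcal R_7$ and $K=1$. This design has $\gamma=0$, a base-linear phase margin of $50^\circ$ and no pole–zero cancellations. The crossover $\omega_c$ is at 100 Hz and the GFORE pole is at 27.75 Hz.

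Reset adds $40^\circ$ at crossover, so the base-linear loop gain $L$ has $|L(j\omega_c)|\approx\cos40^\circ$. At the real point $s=\omega_c$ this gives $L\approx0.73$ and $T_L\approx0.42$. Since $\|t_L\|\ge sT_L(s)$ for real $s>0$, it follows that $\|h\|>1.4$ and $d=1$. Two stable error signals can therefore differ by almost the whole peak of one of them. No method can guarantee a relative error below 33%.

**Remark 2.** These are worst-case results in peak norm. The references constructed have long periods and many harmonics, and the neighbourhood in Theorem 1 may be small.

## 6. Effects of reset timing

In this section $KG$ has relative degree at least two. By (6), the reciprocal of the crossing slope acts as a feedback gain. This gain is set by the reference, and the designer cannot bound it.

### 6.1 Instability with two resets per period

Consider a regular antiperiodic response whose trigger has two zeros per period, with $T>\tau$. At the descending zero, let the slope be $-1/g$ and the pre-reset element state be $a$. The Jacobian of the half-period map is similar to

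$$M(g,a)=-e^{AT}(J+gVaC).$$

Its trace and $\det(I-M)$ are affine in $g$. Suppose that

$$Ce^{AT}Va\neq0,\qquad \det(I+e^{AT}J)\ne0. \tag{9}$$

Then, for all large $g$, $M(g,a)$ has spectral radius above one and no eigenvalue equal to one.

**Theorem 2 (Unstable responses).**

(a) Let $A_\rho\neq I$, and let $I+e^{A_Rt}A_\rho$ be invertible for all $t>0$. Then some multi-sine has an unstable periodic response with two resets per period.

(b) Let a sinusoid $r_1$ of frequency $\omega=\pi/T$ have a response as above that satisfies (9). For every large odd $N$, there is a sinusoid $r_2$ of frequency $N\omega$ such that $r_1+r_2$ has an unstable periodic response with the same reset instants. The BLS trigger amplitude due to $r_2$ is below $1/(gN\omega)$.

*Proof.* (a) Observability gives $Q_\delta\not\equiv0$, so $Ce^{At}V\not\equiv0$ by Lemma 1. Choose a large admissible $T>\tau$ with $Ce^{AT}V\ne0$ and $\det(I+e^{AT}J)\ne0$. An antiperiodic trigger that is positive on $(0,T)$ gives

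$$a=(I+e^{A_RT}A_\rho)^{-1}\int_0^Te^{A_R(T-s)}B_Rq(s)\,ds .$$

These states fill an open set, so one of them satisfies (9). Fix a large $g$ for this state. Approximate $q$ in $L^1$ by antiperiodic $C^1$ triggers that are positive on $(0,T)$ and have slope $-1/g$ at $T$. Lemma 2(i) gives an unstable regular solution of (5). Since one is not an eigenvalue of its half-period Jacobian, it persists under the approximation of Lemma 2(ii).

(b) Put the descending zero at $t=0$. Choose $\chi\in(0,1)$ such that $M(g/(1-\chi),a)$ has spectral radius above one. Add $c_1\sin N\omega t+c_2\cos N\omega t$ to $p$, with $c_1=\chi/(gN\omega)$. For large $N$, this term is produced by a sinusoid $r_2$. It changes $w$ by $O((|c_1|+|c_2|)/N)$.

Keep the resets at the multiples of $T$. By (9), the antiperiodic $\xi$ changes by an amount of the same order, linear in $(c_1,c_2)$. The equation $q(0)=0$ therefore has a solution $c_2=O(N^{-2})$.

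The trigger then changes by $O(1/N)$, and its derivative by $(\chi/g)\cos N\omega t+O(1/N)$. As $\chi<1$, no new zeros appear for large $N$. The half-period Jacobian, up to similarity, tends to $M(g/(1-\chi),a)$. ∎

**Remark 3.** The invertibility in (a) follows from the usual condition for a describing function to exist [8]. For a one-state element, $V=(1-\gamma)B_z$ and $a>0$, so (9) fails only at isolated frequencies. Part (b) then shows that no amplitude ratio, however small, suffices to justify the superposition assumption of [3]. The slope of the weak tone must be taken into account.

### 6.2 Subharmonics and chaos

For a one-state element put $b=(1-\gamma)B_z$. The following sign condition is used: for some $\Delta>\tau$,

$$\kappa_1:=Ce^{A\Delta}b\ne0,\qquad \kappa_2:=Ce^{A\Delta}Je^{A\Delta}b<0. \tag{10}$$

It holds whenever $KG\sim k_0s^{-m}$ at high frequency, with $k_0>0$ and $m\ge2$, and $\tau$ is zero or small enough. Indeed, for small $t$,

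$$Ce^{At}b=-(1-\gamma)k_0\frac{t^{m-1}}{(m-1)!}+O(t^m),\qquad Ce^{At}E=O(t^m).$$

Hence $\kappa_2=Ce^{2A\Delta}b+O(\Delta^m)$, and both $\kappa_1$ and $\kappa_2$ are negative for small $\Delta$.

**Theorem 3 (Arbitrary one-dimensional dynamics).** Let a loop with a one-state element satisfy (10). Let $f\in C^1(\mathbb R)$ have bounded derivative, with $f(0)=0$. Then there are a vector $u$ with $Cu=1$, a scalar $C^1$ function $F$ with $F(yu)=f(y)$, and a sequence of antiperiodic multi-sines with the following property. In suitable affine coordinates, their half-period maps converge to

$$\zeta\mapsto F(\zeta)\,u$$

in $C^1$ on compact sets.

*Proof. Step 1: three shaped crossings.* Let $\phi_1,\phi_2,\phi_3$ be $C^1$ functions that vanish at zero and have derivatives between two positive constants. Put $\Gamma_k(\zeta)=J\zeta+b\,\phi_k(C\zeta)$. Let $T=2\Delta+\ell$ be admissible, with $\ell>\tau$. It is first shown that

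$$\Pi=-e^{A\ell}\circ\Gamma_3\circ e^{A\Delta}\circ\Gamma_2\circ e^{A\Delta}\circ\Gamma_1$$

is a limit of half-period maps in the stated sense.

Put $t_k=(k-1)\Delta$ and $s_k=(-1)^{k-1}$. Choose an antiperiodic $C^1$ trigger $q^*$ with

$$q^*(t)=-\varepsilon\,\phi_k^{-1}\big(s_k(t-t_k)/\varepsilon\big)\qquad\text{for }|t-t_k|\le\sqrt\varepsilon .$$

Between these windows, keep $|q^*|$ above a constant times $\sqrt\varepsilon$. On each lobe between consecutive zeros, of length $l$ and with local time $t$, require

$$B_R\int_0^le^{-\omega_r(l-t)}|q^*|\,dt=1+\gamma e^{-\omega_rl}.$$

This is possible for small $\varepsilon$, since the right-hand side is positive. It gives an antiperiodic element state with $x_R(t_k^-)=s_k$. Lemma 2(i) yields a $C^1$ pair and a solution $\xi^*$.

Consider a solution entering window $k$ with deviation $\varepsilon e^{A(t-t_k)}\zeta$ from $\xi^*$, where $\zeta$ lies in a fixed ball. Since $CE=CAE=0$, its trigger up to its first reset is

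$$q=q^*+\varepsilon C\zeta+O\big(\varepsilon|t-t_k|+(t-t_k)^2\big).$$

Moreover, $\dot q=\dot q^*+O(\sqrt\varepsilon)$ throughout the window. There is therefore exactly one zero, at $t_k+\varepsilon s_k\phi_k(C\zeta)+o(\varepsilon)$. At this zero, $\dot q\to-s_k/\phi_k'(C\zeta)$ and $x_R\to s_k$.

By (6), the Jacobian of the rescaled passage through the window tends uniformly to $J+\phi_k'(C\zeta)bC$. The passage fixes the origin, so it converges to $\Gamma_k$ in $C^1$. Deviations of order $\varepsilon$ cause no zeros between windows. Composition and Lemma 2(ii) prove the claim.

*Step 2: choice of the shapes.* By Lemma 3, $\ell$ can tend to infinity, with $T$ admissible, such that $e^{A\ell}b/(Ce^{A\ell}b)$ converges to a vector $u$ and $Ce^{A\ell}b$ has constant sign. Define

$$Y(\zeta)=Ce^{A\Delta}\Gamma_2\big(e^{A\Delta}\Gamma_1(\zeta)\big).$$

With $\phi_1(y)=gy$, this gives $Y(yu)=\beta y+\kappa_1\phi_2(\alpha y)$, where

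$$\alpha=Ce^{A\Delta}Ju+g\kappa_1,\qquad \beta=C(e^{A\Delta}J)^2u+g\kappa_2 .$$

By (10), a large $g$ gives $\alpha\kappa_1>0>\beta$. Take a small $\mu\neq0$ with sign opposite to that of $Ce^{A\ell}b$, and set

$$\phi_2(\alpha y)=\frac{\mu f(y)-\beta y}{\kappa_1},\qquad \phi_3(y)=-\frac{y}{\mu\,Ce^{A\ell}b}.$$

Both are allowed in Step 1, since $\phi_2'=(\mu f'-\beta)/(\alpha\kappa_1)$. Only $\phi_3$ depends on $\ell$, and $e^{A\ell}J\to0$. Thus $\Pi\to uY/\mu$ in $C^1$ on compact sets. The function $F=Y/\mu$ satisfies $F(yu)=f(y)$. A diagonal sequence completes the proof. ∎

**Corollary 3 (Subharmonics and chaos).** Let a loop with a one-state element satisfy (10). For every $N$, one $2T$-periodic multi-sine has both of the following properties.

(a) For each $k\le N$, there are at least $N$ exponentially stable responses that first repeat after $k$ reference periods.

(b) For every two-sided binary sequence, there is a solution bounded on $\mathbb R$ whose reset near $iT$ falls before or after $iT$, as the $i$-th symbol prescribes.

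*Proof.* Choose $f$ with $N$ cycles of each length $2k$, $k\le N$, all with multiplier of modulus below one. Let $f$ also be affine, with $|f'|\ge2$, on two further compact intervals $I_0\subset(-\infty,0)$ and $I_1\subset(0,\infty)$. Let the image of each contain both in its interior.

Along a cycle, the Jacobian of the limit map has rank at most one, and its trace is the multiplier of $f$. The cycles therefore persist and are exponentially stable. This proves (a).

For (b), each binary sequence is the itinerary of an orbit $(y_i)$ of $f$ in $I_0\cup I_1$. Linearize the orbit equation of the limit map at $(y_iu)$, in the space of bounded sequences. This gives $\eta_{i+1}-uF_i\eta_i=e_i$, where $F_i=DF(y_iu)$. Writing $\eta_{i+1}=e_i+uc_{i+1}$ reduces it to

$$c_{i+1}=f'(y_i)c_i+F_ie_{i-1}.$$

Since $|f'|\ge2$, this has a unique bounded solution, with a bound independent of the itinerary. By the contraction principle, all these orbits persist simultaneously under a small $C^1$ perturbation. By Step 1, the reset near $iT$ is displaced by approximately $\varepsilon gy_i$, which has the prescribed sign. ∎

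## 7. Periodic results with noise

Theorems 1–3 apply whether or not (3) holds. What (3) does guarantee is convergence in distribution. Let $\tau>0$ and add a white disturbance:

$$dx=(Ax+Br)\,dt+B_w\,dW,$$

where $W$ is a scalar Brownian motion. Let $\vartheta$ be the time since the last reset, capped at $\tau$. Then $(x,\vartheta)$ is a Markov process.

The following form of Harris' theorem is used [9, Theorem 1.3]. Suppose that a Markov kernel $\mathcal P$ satisfies $\mathcal PU\le\alpha U+c_0$, with $U\ge0$ and $0<\alpha<1$. Suppose also that $\mathcal P(X,\cdot)\ge c_1\nu$ on $\{U\le R\}$, where $\nu$ is a probability measure, $c_1>0$ and $R>2c_0/(1-\alpha)$. Then $\mathcal P$ strictly contracts the distance $\int(1+\beta U)\,d|\mu_1-\mu_2|$ between probability measures. The weight $\beta>0$ and the contraction factor depend only on $\alpha,c_0,c_1,R$.

**Theorem 4 (Convergence in distribution).** Let $\tau>0$, let (3) hold, and let $(A,B_w)$ be controllable. Let $r$ be continuous and bounded on $\mathbb R$. There is exactly one family of laws $(\mu_t)_{t\in\mathbb R}$ that is propagated by the dynamics and has bounded second moments. For some $c,\lambda>0$, the law $\nu_t$ of any solution started at time $s$ satisfies

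$$\int(1+|x|^2)\,d|\nu_t-\mu_t|\le c\,(1+|x(s)|^2)\,e^{-\lambda(t-s)}. \tag{11}$$

*Proof.* Consider an interval of length $2\tau$, written as $[0,2\tau]$, with $W(0)=0$. All constants below are independent of its position.

*Drift.* Put $|x|_P=(x^TPx)^{1/2}$. At a reset, $|Cx|\le|D|\,\|r\|$. Splitting off a bounded component of $x$ outside $\ker C$ and using (3) gives $|Jx|_P\le|x|_P+c$. There are at most three resets. Between them, integration by parts bounds the stochastic convolution by $c\sup|W|$. Thus, for some $\lambda_0>0$,

$$|x(t)|_P\le e^{-\lambda_0t}|x(0)|_P+c\big(1+\sup_{[0,2\tau]}|W|\big). \tag{12}$$

This gives the drift condition for $U=|x|_P^2$. It also bounds all moments uniformly in time.

*A path without resets.* Let $k$ be the least integer with $CA^kB_w\neq0$. The rows $C,\dots,CA^k$ are independent. Choose $\bar x(0)$ with $C\bar x=1$ and $CA^i\bar x=0$ for $1\le i\le k$. The solution of $\dot{\bar x}=A\bar x+B_wv$, with $v=-CA^{k+1}\bar x/(CA^kB_w)$, has $C\bar x\equiv1$. Let $\mathcal B_t$ be the unit ball around $\Lambda\bar x(t)$, with $\Lambda$ chosen below.

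Suppose that $x(s)\in\mathcal B_s$, where $s\in\{\tau/3,2\tau/3\}$. Put $\tilde W(t)=W(t)-W(s)-\Lambda\int_s^tv$. The solution without resets is $\Lambda\bar x+m+Z$. Here $m$ is deterministic and bounded independently of $\Lambda$, and $Z$ is the linear response to $\tilde W$.

Use the Cameron–Martin measure under which $\tilde W$ is a Brownian motion. By controllability, $Z(2\tau)$ is then a non-degenerate Gaussian vector. Gaussian regression gives $\tilde W=W^0+HZ(2\tau)$, with $H$ deterministic and continuous, and $W^0$ independent of $Z(2\tau)$.

Choose $R_0$ such that $\sup|W^0|\le R_0$ with probability at least $1/2$. Consider the event that this bound holds and the reset-free solution ends in $\mathcal B_{2\tau}$. On this event, $\tilde W$ and $Z$ are bounded independently of $\Lambda$. Fix $\Lambda$ so large that $q>0$ on $[s,2\tau]$ on this event. Then no reset occurs, and $\vartheta(2\tau)=\tau$.

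Since $v$ is smooth, the density of the original measure is bounded below on the same event. The law at time $2\tau$ therefore dominates a fixed positive multiple of $\nu$, the uniform law on $\mathcal B_{2\tau}\times\{\tau\}$.

*Reaching the path.* Start in $\{U\le R\}$, with $R$ as required by Harris' theorem. With probability bounded below, the reset-free solution lies in $\mathcal B_{\tau/3}$ at time $\tau/3$, and $|W|$ stays below a fixed constant until then. On this event there are two cases.

- If no reset has occurred, then $x(\tau/3)\in\mathcal B_{\tau/3}$.
- If a reset has occurred, then $x(\tau/3)$ is bounded by (12), and no reset is possible in $(\tau/3,2\tau/3]$. The next transition is a non-degenerate Gaussian one. It reaches $\mathcal B_{2\tau/3}$ with probability bounded below.

This proves the minorization.

*Conclusion.* All transition kernels over time $2\tau$ contract the same complete distance by the same factor. The laws at time $t$, started from a fixed state at time $s\to-\infty$, therefore converge. Their limit defines $\mu_t$. Contraction gives uniqueness and (11), with (12) covering incomplete intervals. ∎

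**Corollary 4 (Mean frequency response).** Under the hypotheses of Theorem 4, let $r$ have period $2T=2\pi/\omega$ and Fourier coefficients $r_n$. From every initial state,

$$\frac1t\int_0^tq(s)e^{-jn\omega s}\,ds\ \longrightarrow\ K(jn\omega)S_L(jn\omega)\,r_n-Q_\delta(jn\omega)\,m_n$$

in mean square. Here

$$m_n=\frac1{2T}\,\mathbb E\sum_{0<t_r\le2T}x_R(t_r^-)\,e^{-jn\omega t_r}$$

is evaluated in the steady state $(\mu_t)$. If $r$ is antiperiodic, the limit vanishes for even $n$.

*Proof.* Uniqueness gives $\mu_{t+2T}=\mu_t$. The steady-state mean of $x$ is thus the periodic solution of the BLS driven by $r$ and by the expected impulse train. Its Fourier coefficients give the stated expression. By (11) and the moment bounds, the mean of $q$ approaches its periodic limit exponentially, and its covariances decay exponentially. This proves mean-square convergence.

For antiperiodic $r$, use the symmetry $(x,r,W)\mapsto(-x,-r,-W)$. Together with uniqueness, it shows that the steady-state mean is antiperiodic. ∎

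**Remark 4.** The noise may be arbitrarily weak, but the constants in (11) depend on its intensity. Corollary 4 shows that the weights $m_n$ are well defined. It does not give them in closed form.

## 8. Conclusion

The impulsive description was introduced to predict the closed-loop behaviour of reset systems. Read backwards, it gives the limits of any such prediction. Every CI, GFORE or CgLp loop with $|\gamma|<1$ and a stable, observable base-linear system has a multi-sine reference with two stable steady states. Their difference is set by the base-linear impulse response and can be as large as the error itself. Under the further assumptions of Section 6, slow zero crossings also produce instability with two tones, stable subharmonics and chaos.

For these loops, a valid convergence theorem must therefore restrict the references, or be statistical. Theorem 4 gives a statistical version for quadratically stable, time-regularized loops with controllable noise. Two questions remain open: how many tones are needed for a given discrepancy between steady states, and how to compute the mean impulse weights from frequency response data.
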